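# On the strategic use of covariance in multidimensional screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist with quadratic costs sells random goods to mean-variance agents with $d$-dimensional types, and he chooses the whole covariance matrix of each good. When variance is costless, we prove that his problem has the same value as if he observed the direction of each type. For $d\ge2$ and a positive continuous density on a polytope, risk is then profitable for every joint law of types and nonzero aversions. For a common aversion and a monotone hazard rate along rays, we compute the value in closed form. If moreover the density is Lipschitz on a polytope, a small cost $\lambda$ per unit of variance lowers the value, to leading order, by an explicit multiple of $\sqrt\lambda$. With a single source of noise per good the loss is $O(1/\log(1/\lambda))$, and this order is attained on some cubes in every dimension $d\geq3$. The last result rests on the geometry of Nikodym sets.

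**Keywords:** multidimensional screening, risk aversion, random contracts, calculus of variations, Nikodym sets.

## 1. Introduction

Since the works of Armstrong [1] and Rochet & Choné [17], multiproduct nonlinear pricing has been known to differ sharply from its scalar counterpart. Some agents are typically excluded, others are bunched, and even the uniform law on a square leads to a delicate free boundary problem [14]. Lachapelle & Santambrogio [10] asked whether, in this framework, the seller should offer random goods to risk averse agents. They measure the risk of a good by one number, its total variance, which they treat as an undesirable quality. They show that it is useless when type and aversion are independent, and profitable for some well chosen correlations.

A random vector, however, has a covariance matrix. An agent of type $\theta$ who consumes a random good $X$ receives $\theta\cdot X$, so she does not feel any noise orthogonal to $\theta$. A box of wine in which bottles of two kinds are randomly exchanged is riskless for the agent whose rate of substitution is the rate of exchange, and risky for those with another rate. What can the seller achieve if he designs the covariance matrix? How much variance does he need, and how many independent sources of noise?

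The idea of loading a contract with a risk that hurts imitators more than the intended buyer is classical. It appears in Matthews [13], Maskin & Riley [12] and Arnott & Stiglitz [2]. Miller, Wagner & Zeckhauser [15] use it to approach the first best in a budgeting problem, and Gauthier & Laroque [8] characterize when small lotteries improve on a deterministic optimum. Ederer, Holden & Meyer [6] use random weights on two tasks to discipline a risk averse agent. Yang [19] proves that costly instruments are useless under a positive correlation condition, when the productive type is scalar. We know of no earlier treatment of the Rochet–Choné problem with a freely chosen covariance.

Let us describe the model. A good has a mean $x\in\mathbb R^d_+$ and a covariance matrix $\Sigma$. It is sold at a deterministic price $t$ and costs $\frac12|x|^2+\lambda\operatorname{tr}\Sigma$ to produce. An agent with type $\theta$ and aversion parameter $\alpha<0$ gets
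$$\theta\cdot x+\alpha\,\theta\cdot\Sigma\theta-t .$$
This is her certainty equivalent if $X$ is Gaussian and her absolute risk aversion is the constant $2|\alpha|$. As in [10], only the mean is required to be nonnegative, the variance is not bounded, and the reference case is $\lambda=0$. The model of [10] is the restriction to $\Sigma=(y/d)I$, with aversion parameter $\alpha|\theta|^2/d$.

We obtain three kinds of answers.

- **Costless variance.** For $\lambda=0$, the problem splits into scalar problems along the rays from the origin. Under the independence assumption of [10], the value is exactly that of Armstrong's relaxation along rays. On polytopes with $d\geq 2$, this is strictly more than the classical value. With a common aversion $\alpha=-\rho$ and a hazard condition, the value is explicit in every dimension.
- **Cheap variance.** With a common aversion, the hazard condition and a Lipschitz density on a polytope ($d\geq2$), a small $\lambda$ costs $\Gamma\sqrt{\lambda/\rho}$ to leading order. The constant $\Gamma>0$ is a weighted total variation of the rents across rays.
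- **One source of noise.** Under the same assumptions, matrices of rank one reach the same limit as $\lambda\to0$, although each of them leaves a whole hyperplane of agents unaffected. For $d\ge3$ the worst-case rate of convergence is exactly $1/\log(1/\lambda)$.

Section 2 presents the problems and the reduction to rays. Section 3 solves the problem on one ray, and Section 4 treats costly variance in the multidimensional case. Section 5 deals with a single source of noise, and Section 6 concludes.

## 2. Classical and extended problems

**General setting.** Types lie in an open, bounded, convex set $\Omega\subset\mathbb R^d_+$. Throughout the paper, their density $f$ is continuous and positive on $\overline\Omega$. The letters $c,C$ denote positive constants which may change from line to line. The classical value is
$$V_D=\max\int_\Omega\Big(\theta\cdot\nabla v-v-\tfrac12|\nabla v|^2\Big)f\,d\theta ,$$
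the maximum being over convex functions $v\ge0$ with $\nabla v\in\mathbb R^d_+$. It is attained at some $\bar v$, see [17].

**Rays.** We write $\theta=r\omega$ with $r=|\theta|$, and $\nabla_T$ for the component of the gradient orthogonal to $\omega$. Let $D$ be the set of directions of points of $\Omega$, and $\mu$ the law of $\omega$. Given $\omega\in D$, the radius ranges over an interval $(r_-(\omega),r_+(\omega))$. It has a density $f_\omega(r)$ proportional to $r^{d-1}f(r\omega)$, and a distribution function $F_\omega$. The inverse hazard rate along the ray is
$$H(r\omega)=\frac{1-F_\omega(r)}{f_\omega(r)}=\int_r^{r_+}\Big(\frac sr\Big)^{d-1}\frac{f(s\omega)}{f(r\omega)}\,ds .$$
With $c_f=\min f/\max f$, it satisfies
$$c_f\,(r_+-r)\le H\le c_f^{-1}(r_+/r)^{d-1}(r_+-r). \tag{2.1}$$

A seller who observes $\omega$ and offers deterministic goods faces a standard scalar problem, of value
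$$V_D(\omega)=\sup\Big\{\int\big((r-H)q-\tfrac12q^2\big)f_\omega\,dr:\ q\ge0\text{ nondecreasing}\Big\}. \tag{2.2}$$
We set $V_A=\int V_D(\omega)\,d\mu$, so that $V_A\ge V_D$. This is the relaxation behind Armstrong's integration along rays [1].

**The extended problem.** Agents $(\theta,\alpha)$ are distributed according to a probability $h$ on $\Omega\times(-\infty,0)$ with first marginal $f$. We call $h_\omega$ its conditional law given $\omega$. A contract is a triple $\mathbf c=(x,\Sigma,t)$ with $x\in\mathbb R^d_+$ and $\Sigma$ positive semidefinite. The utility and the margin are
$$u_{\theta,\alpha}(\mathbf c)=\theta\cdot x+\alpha\,\theta\cdot\Sigma\theta-t,\qquad \pi_\lambda(\mathbf c)=t-\tfrac12|x|^2-\lambda\operatorname{tr}\Sigma ,$$
where $\lambda\geq0$. A mechanism is a Borel assignment of contracts such that no agent prefers the contract of another (IC) or the zero contract (IR). We denote by $V_\lambda(h)$ the supremum of $\int\pi_\lambda\,dh$ over mechanisms, and we define $V_\lambda(h_\omega)$ in the same way.

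Let $\mathcal M$ be the countable family of finite menus which contain the zero contract and have rational entries. Let $P_\lambda(M,h)$ be the profit of $M\in\mathcal M$, ties being broken in favour of the seller. Our first statement is a version of the usual discounting argument, see for instance [11].

**Proposition 2.1.** *If a Borel assignment of contracts to a Borel set $E$ of agents satisfies (IC) and (IR) within $E$, then $\int_E\pi_\lambda\,dh\le\sup_{M\in\mathcal M}P_\lambda(M,h)$. Hence this supremum equals $V_\lambda(h)$, and $V_\lambda(h)\to V_0(h)$ as $\lambda\to0$. The same holds for $h_\omega$, and also when all matrices are required to have rank at most one.*

*Proof.* We may discard the agents with a negative margin. By monotone convergence, we may then assume that $\alpha$ and the contracts are bounded on $E$.

Fix $\gamma\in(0,1)$ and lower the price of each contract $\mathbf c$ by $\gamma\pi_\lambda(\mathbf c)$. Approximate the resulting set, within Hausdorff distance $\gamma^2$, by finitely many rational contracts with nonnegative margins, and add the zero contract. This can be done without increasing ranks.

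An agent of $E$ who held $\mathbf c$ now selects the zero contract or an approximation of some discounted $\mathbf c'$. Taking $\mathbf c'=0$ in the first case, we have
$$u(\mathbf c')+\gamma\pi_\lambda(\mathbf c')\ge u(\mathbf c)+\gamma\pi_\lambda(\mathbf c)-C\gamma^2 .$$
Since $u(\mathbf c')\le u(\mathbf c)$, her margin falls by at most $C\gamma$. Agents outside $E$ bring nonnegative margins, and we let $\gamma\to0$. Continuity at $\lambda=0$ follows from $P_\lambda(M,h)\ge P_0(M,h)-\lambda\max_M\operatorname{tr}\Sigma$. ∎

The next proposition says that costless covariance makes the direction of the type public. It holds for any dependence between $\theta$ and $\alpha$.

**Proposition 2.2.** *We have $V_0(h)=\int V_0(h_\omega)\,d\mu(\omega)$.*

*Proof.* The inequality $\le$ follows from $P_0(M,h)=\int P_0(M,h_\omega)\,d\mu$.

Conversely, fix $\gamma>0$. As $\mathcal M$ is countable, there are menus $M_1,\dots,M_n$ and a Borel partition $D_1,\dots,D_n$ of $D$ such that
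$$\sum_j\int_{D_j}P_0(M_j,h_\omega)\,d\mu\ge\int V_0(h_\omega)\,d\mu-\gamma .$$
Choose compact sets $K_j\subset D_j$ and $\gamma'>0$ so that the left side changes by at most $\gamma$ when we keep only the agents of
$$E=\{\omega\in K_1\cup\dots\cup K_n,\ |\alpha|r^2\ge\gamma'\}.$$

To an agent of $E$ with $\omega\in K_j$ we assign her choice from $M_j$, with $N(I-\omega\omega^T)$ added to the covariance. This changes neither her utility nor the margin. For an agent of $E$ with direction $\omega'$, it lowers the utility of that contract by at least $N\gamma'(1-(\omega\cdot\omega')^2)$.

If $\omega'\in K_j$, this agent did not prefer the contract even before the change. If $\omega'\in K_i$ with $i\ne j$, then $1-(\omega\cdot\omega')^2$ is bounded below by a positive constant, and she rejects the contract for $N$ large. Thus (IC) and (IR) hold within $E$, and Proposition 2.1 concludes. ∎

We can now compare with [10]. Recall that the aversion parameter of that paper is $\alpha|\theta|^2/d$ in our notation.

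**Proposition 2.3.** *For every $h$ we have $V_0(h)\ge V_A$, with equality if $\alpha|\theta|^2$ is independent of $\theta$. If $r_+$ is not constant on $D$, for instance if $d\geq2$ and $\Omega$ is a polytope, then $V_A>V_D$. In that case, for every $h$, we have $V_\lambda(h)>V_D$ for all sufficiently small $\lambda$.*

With a scalar variance, risk is profitable for *some* $h$, and independence gives exactly $V_D$ [10, Corollary 4.2 and Proposition 2.3]. With a covariance matrix and a polytope of types, it is profitable for *every* $h$, and the smallest possible value is exactly $V_A$.

*Proof.* The inequality $V_0(h)\ge V_A$ follows from Proposition 2.2. Suppose that $\beta=\alpha r^2$ is independent of $\theta$, and fix $\omega$ and $\beta$. For the corresponding agents, $(x,\Sigma,t)$ gives the same utility as $(x,0,t-\beta\,\omega\cdot\Sigma\omega)$, whose margin is at least as large. Their radius has density $f_\omega$, so they yield at most $V_D(\omega)$. This proves the equality case.

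Now suppose that $V_A=V_D$. Then the classical solution is optimal on almost every ray. Hence $\nabla_T\bar v=0$ a.e., since a tangential component of the good is costly and useless on a ray. Moreover $q=\partial_r\bar v$ solves (2.2) for almost every $\omega$.

By (2.1), the pointwise maximizer $(r-H)_+$ in (2.2) lies between the nondecreasing functions
$$\big(r-c_f^{-1}(r_+/r)^{d-1}(r_+-r)\big)_+\quad\text{and}\quad\big(r-c_f(r_+-r)\big)_+ .$$
Truncating $q$ between them preserves monotonicity, and strictly improves the integrand wherever it changes $q$. So $q$ lies between them a.e.

By convexity, $r_+$ is continuous on $D$. Let $U$ be a small connected neighbourhood of a point of $D$. For $r$ slightly below $\inf_Ur_+$, the set $rU$ lies in $\Omega$ and $\partial_r\bar v(r\omega)$ does not depend on $\omega\in U$. The two bounds give
$$c_f\,(\sup\nolimits_Ur_+-r)\le C\,(\inf\nolimits_Ur_+-r)$$
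for almost all such $r$. Letting $r\to\inf_Ur_+$ shows that $r_+$ is constant on $U$. Since $D$ is connected, $r_+$ is constant.

The last assertion follows from Proposition 2.1. ∎

## 3. When the principal should use risk: the 1D case

From now on all agents have the same aversion $\alpha=-\rho<0$, and we write $V_\lambda$ for $V_\lambda(h)$. We also assume the hazard condition
$$H\text{ is nonincreasing along each ray.}\tag{H}$$
It holds for every log-concave $f$, since $f_\omega$ is then log-concave.

Set $S=2\rho\Sigma$ and $\varepsilon=\sqrt{\lambda/\rho}$. The disutility of risk becomes $\frac12\theta\cdot S\theta$, and its production cost $\frac{\varepsilon^2}2\operatorname{tr}S$. We describe the contract of an agent $\theta$ by $x$, $S$ and her surplus $w(\theta)$, which determines the price. Another agent $\theta'$ gets from this contract
$$w(\theta)+(x-S\theta)\cdot(\theta'-\theta)-\tfrac12(\theta'-\theta)\cdot S(\theta'-\theta). \tag{3.1}$$
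(IC) says that this is at most $w(\theta')$. If the contracts are bounded, $w$ is therefore Lipschitz, and
$$\nabla w=x-S\theta\quad\text{a.e.} \tag{3.2}$$
The radial component of (3.2) holds a.e. on every ray. Note that $w$ need not be convex.

The following proposition solves the problem on a single ray, which is the whole problem when $d=1$. Put
$$\psi(r)=\min\Big\{r,\frac{r^2+\varepsilon^2}{2r}\Big\},\qquad \xi=\min\{H,\psi\},\qquad r^*(\omega)=\inf\{r\in(r_-,r_+):H\le\psi\}.$$

**Proposition 3.1.** *Assume a common aversion and (H). For $\omega\in D$ and $\lambda\ge0$,*
$$V_\lambda(h_\omega)=\frac12\int\eta_\varepsilon^2\,f_\omega\,dr,\qquad \eta_\varepsilon:=r-\xi=\max\Big\{0,\ r-H,\ \frac{r^2-\varepsilon^2}{2r}\Big\}.$$
*On the ray, this value is attained by $x=\eta_\varepsilon\omega$, together with*

- *$S=(\eta_\varepsilon/r)\,\omega\omega^T$ and $w=0$ for $r<r^*$;*
- *$S=0$ and $w=\int_{r^*}^r\eta_\varepsilon$ for $r\ge r^*$.*

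High types receive their classical riskless good. Low types keep no rent, and those who are served receive a risky good. For the uniform law on $[1,2]$, which is the example of [10], risk is used exactly when $\lambda<\rho$. At $\lambda=0$ it raises the profit from $2/3$ to $151/216$. This agrees with the role of correlation in [10], since the effective aversion $\rho r^2$ increases with the type.

*Proof.* By Proposition 2.1, it is enough to bound the profit of bounded mechanisms. Substituting $\partial_rw=\omega\cdot x-\theta\cdot S\theta/r$, one checks that for any number $\xi$,
$$\pi_\lambda=\tfrac12(r-\xi)^2-\tfrac12|x-(r-\xi)\omega|^2-\tfrac12\Big[\Big(1-\frac{2\xi}r\Big)\theta\cdot S\theta+\varepsilon^2\operatorname{tr}S\Big]-(w-\xi\,\partial_rw). \tag{3.3}$$
With our choice of $\xi$ the bracket is nonnegative, because $\operatorname{tr}S\ge\theta\cdot S\theta/r^2$ and $2r\xi\le r^2+\varepsilon^2$.

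Since $\psi$ increases and $H$ does not, the ratio $\xi/H=\min\{1,\psi/H\}$ is nondecreasing. Hence
$$F_\omega+\xi f_\omega=1-(1-\xi/H)(1-F_\omega)$$
is nondecreasing, less than $1$ before $r^*$, and equal to $1$ after $r^*$. It is the distribution function of a probability $\nu_\omega$ on $[r_-,r^*]$ whose support contains $r^*$. Integrating by parts,
$$\int(w-\xi\,\partial_rw)f_\omega\,dr=\int w\,d\nu_\omega\ge0. \tag{3.4}$$
This proves the upper bound.

For the proposed contracts, $w$ is nonnegative and convex along the ray, with subgradient $\omega\cdot(x-S\theta)$. So (IC) holds by (3.1). The second term and the bracket in (3.3) vanish, as does (3.4). ∎

Combining this with Proposition 2.2 gives a closed form in every dimension.

**Corollary 3.2.** *With a common aversion $\rho>0$ and under (H),*
$$V_0=\frac12\int_\Omega\max\Big\{\frac{|\theta|}2,\ |\theta|-H(\theta)\Big\}^2f(\theta)\,d\theta .$$

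The value does not depend on $\rho$, and the solutions on the rays exclude nobody. For the uniform law on the unit square, direct integration gives $V_0=\frac1{12}+\frac{\log2}6\approx0.199$, whereas $V_D<V_A=\frac{\log3}6\approx0.183$.

## 4. The multidimensional case

The proof of Proposition 2.2 uses arbitrarily large variances. We now determine how much is really needed. In this section and the next we make the following assumption.

**(A)** *The aversion is common, (H) holds, $d\ge2$, $\Omega$ is the interior of a polytope, and $f$ is Lipschitz.*

The symbols $r^*$ and $\nu_\omega$ now refer to the case $\varepsilon=0$. We set
$$\eta=\max\{r/2,\ r-H\},\qquad k=(1-2H/r)_+,\qquad w_0(r\omega)=\int_{r^*}^{\max\{r,r^*\}}\eta(s\omega)\,ds .$$
By (3.3) and (3.4) with $\xi=r-\eta$, the profit of a bounded mechanism equals $V_0-L$. The *loss* is $L=\int\ell\,d\mu$, where
$$\ell(\omega)=\frac12\int\Big(|x-\eta\omega|^2+k\,\theta\cdot S\theta+\varepsilon^2\operatorname{tr}S\Big)f_\omega\,dr+\int w\,d\nu_\omega . \tag{4.1}$$
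Every term of (4.1) is nonnegative.

**Proposition 4.1.** *Under (A), as $\varepsilon=\sqrt{\lambda/\rho}\to0$,*
$$V_\lambda=V_0-\Gamma\varepsilon+o(\varepsilon),\qquad \Gamma=\int_\Omega\sqrt{k}\;|\nabla_Tw_0|\,f\,d\theta>0 .$$

The formula can be read as follows. The seller wants goods parallel to types, while the rents $w_0$ vary from one ray to the next. By (3.2), the term $S\theta$ must absorb $\nabla_Tw_0$. He can achieve this with a large noise nearly orthogonal to $\theta$, which is expensive to produce. He can also use a smaller and more tilted noise, for which the buyer must be compensated. The constant $\Gamma$ comes from the best compromise.

*Proof.* **Lipschitz extensions.** We identify a direction with the point
$$z=(\theta_1,\dots,\theta_{d-1})/(\theta_1+\dots+\theta_d)\in[0,1]^{d-1}.$$
In this chart $\mu$ has a bounded density, which is continuous and positive on $D$.

As $\Omega$ is a polytope, $r_\pm$ are Lipschitz on $D$ and $\inf r_+>0$. By (2.1), $r^*\ge r_0$ for some $r_0>0$. The function $H$ is Lipschitz on $\{\max(r_-,r_0)\le r\le r_+\}$. Extend it from this set by constants in $r$, and then to all $z\in\mathbb R^{d-1}$ by the formula $\inf_{z'\in D}\{H(r,z')+C|z-z'|\}$. The extension $\tilde H$ is Lipschitz and nonincreasing in $r$.

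The function $r/2-\tilde H$ has slope at least $1/2$ in $r$, so its zero is Lipschitz in $z$. So is $r^*$, which is the maximum of this zero and $r_-$. Extend $r^*$ to a Lipschitz function on $\mathbb R^{d-1}$ with $r^*\geq r_0$. Extend $\eta$ to all $r\geq0$ and all $z$ as $\max\{r/2,r-\tilde H\}$, and set
$$W(r,z)=\int_{r^*(z)}^r\eta(s,z)\,ds .$$
Then $W$ has the sign of $r-r^*$, and $w_0=W_+$. Since $\partial_r\eta\ge1/2$,
$$W(r',z)\ge W(r,z)+\eta(r,z)(r'-r)+\tfrac14(r'-r)^2\qquad(r,r'\geq0). \tag{4.2}$$

**A regularized surplus function.** Let $\eta_\delta$ and $r^*_\delta$ be the mollifications of $\eta$ and $r^*$ in $z$, with an even kernel of width $\delta$. Put $W_\delta=\int_{r^*_\delta}^r\eta_\delta\,ds$ and $w=(W_\delta)_+$. The pair $(W_\delta,\eta_\delta)$ satisfies (4.2), and $|\eta_\delta-\eta|\le C\delta$. Since the kernel is even, Rademacher's theorem and dominated convergence give
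$$\int_D|r_\delta^*-r^*|\,dz=o(\delta). \tag{4.3}$$

We have
$$\nabla_zW_\delta=\int_{r^*_\delta}^r\nabla_z\eta_\delta\,ds-\eta_\delta(r^*_\delta,z)\nabla r^*_\delta .$$
View $W_\delta$ as a function of $\theta$ on a bounded part of $\mathbb R^d_+\cap\{r\ge r_0/2\}$. Its gradient is then bounded by $C$, is $C/\delta$-Lipschitz, and is $C$-Lipschitz along rays. It converges a.e. to $\nabla W$ as $\delta\to0$.

Let $\theta=r\omega\in\Omega$ with $r\ge r_\delta^*$, and let $\theta'=s\omega+\zeta\in\Omega$ with $\zeta\perp\omega$. We claim that, for a constant $C_1$ and all small $\delta$,
$$w(\theta')\ge W_\delta(\theta)+\nabla W_\delta(\theta)\cdot(\theta'-\theta)-\frac{C_1}{2\delta}|\zeta|^2. \tag{4.4}$$
By (4.2), the right side is at most
$$W_\delta(s,z)-\tfrac14(s-r)^2+\nabla W_\delta(\theta)\cdot\zeta-\frac{C_1}{2\delta}|\zeta|^2 .$$
If $s<r_0/2$, this is at most $-r_0^2/16+C\delta/C_1\le0$. If $s\ge r_0/2$, it is at most $W_\delta(\theta')$ for $C_1$ large, because
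$$W_\delta(\theta')\ge W_\delta(s\omega)+\nabla W_\delta(s\omega)\cdot\zeta-\frac C\delta|\zeta|^2$$
and
$$|(\nabla W_\delta(s\omega)-\nabla W_\delta(\theta))\cdot\zeta|\le C|s-r||\zeta|\le\tfrac14(s-r)^2+C^2|\zeta|^2 .$$
This proves the claim.

**Choice of the contracts.** Fix $\gamma\in(0,1)$ and take $\delta=\varepsilon/\gamma$. Each agent receives the surplus $w$.

For $r<r^*_\delta$ we take $x=\theta/2$ and $S=\frac12\omega\omega^T$. Then $x-S\theta=0$, so by (3.1) nobody gets a positive utility from these contracts.

For $r\ge r_\delta^*$ we set
$$G=\nabla_TW_\delta,\qquad \sigma=\Big(\frac{\varepsilon|G|}{\sqrt{k+\gamma}}\Big)^{1/2},\qquad g=\frac\sigma r\,\omega-\frac G\sigma ,$$
with $g=0$ if $G=0$. We take
$$S=\frac{C_1}\delta(I-\omega\omega^T)+gg^T,\qquad x=\nabla W_\delta+S\theta=\Big(\eta_\delta+\frac{\sigma^2}r\Big)\omega\in\mathbb R^d_+ .$$
(IC) follows from (3.1) and (4.4).

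For these agents $\theta\cdot S\theta=\sigma^2$ and $|g|^2=\sigma^2/r^2+|G|\sqrt{k+\gamma}/\varepsilon$. Hence
$$\tfrac12\big(|x-\eta\omega|^2+k\,\theta\cdot S\theta+\varepsilon^2\operatorname{tr}S\big)\le\varepsilon\sqrt{k+\gamma}\,|G|+C\gamma\varepsilon+C_\gamma\varepsilon^2 .$$
For $r<r_\delta^*$ the left side equals $\varepsilon^2/4$, unless $r^*<r<r^*_\delta$. In that case it is bounded, and the agents concerned have mass $o(\delta)$ by (4.3). Finally, $\int w\,d\nu_\omega\le C|r_\delta^*-r^*|$, which also contributes $o(\delta)$. Letting $\varepsilon\to0$ and then $\gamma\to0$, we obtain
$$\limsup\,(V_0-V_\lambda)/\varepsilon\le\Gamma .$$

**No mechanism does better.** Take $\varepsilon_n\to0$ and bounded mechanisms with losses $L_n\to0$. By Proposition 2.1, it suffices to show that $\liminf L_n/\varepsilon_n\ge\Gamma$.

From (3.2) and $|S\theta|^2\le(\operatorname{tr}S)(\theta\cdot S\theta)$ we get
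$$\varepsilon\sqrt k\,|\nabla_Tw|\le\varepsilon|x-\eta\omega|+\tfrac12\big(k\,\theta\cdot S\theta+\varepsilon^2\operatorname{tr}S\big).$$
Integrating,
$$\int\sqrt k\,|\nabla_Tw_n|\,f\,d\theta\le\sqrt{2L_n}+L_n/\varepsilon_n . \tag{4.5}$$

Pass to a subsequence which realizes the lower limit and along which $\ell_n(\omega)\to0$ for a.e. $\omega$. Fix such an $\omega$, fix $r>r^*$, and put $q_n=\omega\cdot x_n\geq0$. By (4.1), $q_n\to\eta$ in $L^2(f_\omega)$. Also $\theta\cdot S_n\theta\to0$ in $L^1(r_1,r)$ for every $r_1\in(r^*,r)$, since $k$ is bounded below there. As $w_n(r_1\omega)\ge0$, we get $\liminf w_n(r\omega)\ge\int_{r_1}^r\eta$.

In the other direction, $\partial_rw_n\le q_n$. For $r_1<r^*$ close to $r^*$, the measure $\nu_\omega$ charges $[r_1,r^*]$, and so
$$w_n(r\omega)\le\frac{\int w_n\,d\nu_\omega}{\nu_\omega([r_1,r^*])}+\int_{\max(r_1,r_-)}^rq_n\ \longrightarrow\ \int_{\max(r_1,r_-)}^r\eta .$$
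Letting $r_1\to r^*$ in both bounds shows that $w_n\to w_0$ a.e. on the open set $\Omega_+=\Omega\cap\{r>r^*\}=\{k>0\}$.

Thus $\min\{w_n,\sup w_0\}\to w_0$ in $L^1(\Omega_+)$. Let $Y$ be a smooth vector field with compact support in $\Omega_+$, such that $Y\perp\omega$ and $|Y|\le\sqrt k f$. Integration by parts gives
$$\int Y\cdot\nabla w_0=\lim\int Y\cdot\nabla\min\{w_n,\sup w_0\}\le\liminf\int\sqrt k\,|\nabla_Tw_n|\,f .$$
The supremum of the left side over $Y$ is $\Gamma$, and (4.5) concludes.

**Positivity of $\Gamma$.** If $\Gamma=0$, then $w_0$ is locally independent of $\omega$ on $\Omega_+$, and so is $H=r-\partial_rw_0$. As in Proposition 2.3, (2.1) then forces $r_+$ to be constant. This is impossible for a polytope. ∎

**Remark 4.2.** Fix $\rho$ and let $\lambda\to0$. Any mechanisms within $o(\sqrt\lambda)$ of the optimum satisfy
$$\int\operatorname{tr}\Sigma\,f\,d\theta\sim\frac\Gamma{2\sqrt{\lambda\rho}} .$$
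Indeed, at the cost $s\lambda$ they earn at most $V_{s\lambda}$. Hence $(s-1)\lambda\int\operatorname{tr}\Sigma\,f\ge(\sqrt s-1)\Gamma\varepsilon-o(\varepsilon)$ for each $s>0$, and we let $s\to1$ from both sides.

## 5. A single source of noise

Suppose now that the seller can only produce goods $X=x+Zg$, where $g$ is a vector and $Z$ is a centred scalar random variable. In other words, $\Sigma$ has rank at most one. We call $V^1_\lambda$ the corresponding value.

Such a noise does not deter the agents of the hyperplane $g^\perp$. In the chart $z$, the seller must draw a hyperplane through each direction, and the agents on it remain free to imitate. For $d\ge3$ this seems to prevent him from separating the rays. However, there are sets of measure zero which contain a punctured hyperplane through every point. They were found by Nikodym [16] in the plane and by Falconer [7] in general; see also [3]. The seller can use this geometry to gather the potential imitators into a small set of agents.

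**Proposition 5.1.** *Under (A), the following hold for all small $\varepsilon=\sqrt{\lambda/\rho}>0$.*

1. *If $d=2$, then $c\,\varepsilon\le V_0-V^1_\lambda\le C\varepsilon$.*
2. *If $d\ge3$, then $V_0-V_\lambda^1\le C/\log(1/\varepsilon)$.*
3. *Let $d\ge3$ and $\Omega=\prod_i(a_i,b_i)$ with all $a_i>0$, and suppose that $H(a)<|a|/2$ at the lower corner $a$. Then $V_0-V^1_\lambda\ge c/\log(1/\varepsilon)$.*

*In particular $V_0^1=V_0$.*

The last hypothesis holds for the uniform law on $(m,m+1)^d$ when $(1+1/m)^d<1+d/2$, for instance on $(3,4)^3$. There, the loss is of order $\sqrt\lambda$ with general covariances and of order $1/\log(1/\lambda)$ with one source of noise.

We need a quantitative Nikodym construction, in which each imitator is weighted by her distance to the agent she imitates. It is a multiscale variant of the digit expansions used by Sawyer [18] and Keich [9] for Kakeya sets. Let $n=d-1\ge2$, and write the points of $[0,1)^n$ as $z=(p,s)$ with $p\in\mathbb R^{n-1}$.

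**Lemma 5.2.** *For $0<\delta<1/2$ there are affine functions $A_z:\mathbb R^{n-1}\to\mathbb R$, Borel in $z$, and a Borel function $R:[0,1)^n\to[0,C]$ such that*
$$A_z(p)=s,\qquad|\nabla A_z|\le C,\qquad\int R\le\frac C{\log(1/\delta)},$$
*and such that $|s'-A_z(p')|\le\delta$ implies $|z-z'|\le R(z')$. The constant $C$ depends only on $n$.*

*Proof.* **A path of affine functions.** Fix a Lipschitz loop $\phi:[0,1]\to\mathbb R^{n-1}$ with $\phi(0)=\phi(1)=0$, which covers all the coordinate segments $[-2e_i,2e_i]$. Let $p_j$ be the lower corner of the dyadic cube of side $2^{-j-j_0}$ containing $p$. For $j\geq1$ and $\tau\in[j-1,j]$, set
$$B_\tau(p')=e^{\tau/4}\Big(1+2^j\phi(\tau-j+1)\cdot(p'-p_j)\Big).$$
At $p'=p$, the second term in the bracket and its derivative in $\tau$ are $O(2^{-j_0})$. We fix $j_0\geq 1$ so that both are at most $1/8$ in absolute value. Then $\tau\mapsto B_\tau(p)$ is continuous and increasing, with $B_0=1$.

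**Choice of $A_z$.** Let $N=\lfloor\log_2(1/\delta)\rfloor$ and $\tau_i=4\log\frac N{N-i}$ for $0\le i<N$. We expand $s$ greedily:
$$s=\sum_{i=1}^{N-1}d_i\,2^{-i}B_{\tau_i}(p)+\varrho,\qquad d_i\in\{0,1\}.$$
By monotonicity, the remainder after step $i$ lies in $[0,2^{-i}B_{\tau_i}(p)]$. In particular $0\le\varrho\le4N2^{-N}$. We define
$$A_z=\sum_{i=1}^{N-1} d_i\,2^{-i}B_{\tau_i}+\varrho .$$
Then $A_z(p)=s$. The slope is bounded, since $|\nabla B_{\tau_i}|\le Ce^{\tau_i}\le C(1+i)^4$.

**The imitators at distance $2^{-j}$.** Suppose that $|s'-A_z(p')|\le\delta$ and $2^{-j}<|p'-p|_\infty\le2^{1-j}$. Then
$$2^{-j-1}\le|p'-p_j|_\infty\le2^{2-j}.$$
Given $p'$, the upper bound leaves at most $C$ possibilities for $p_j$. The lower bound and the choice of $\phi$ give a first time $\tau^*\in[j-1,j]$ with $B_{\tau^*}(p')=0$. This time depends only on $p'$ and $p_j$.

For $\tau\ge\tau^*$ we have $|\partial_\tau B_\tau(p')|\le Ce^{\tau/4}2^{\tau-j}\le Ce^{j/4}e^{\tau-\tau^*}$, because $2e^{1/4}<e$. Hence
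$$|B_\tau(p')|\le Ce^{j/4}(e^{\tau-\tau^*}-1).$$
Let $m$ be the last index with $\tau_m\le\tau^*$, and put $K=N-m$, so that $K\ge Ne^{-j/4}$. For $1\le l<K$,
$$e^{\tau_{m+l}-\tau^*}-1\le\Big(\frac K{K-l}\Big)^4-1\le\frac{4(1+l)^5}K .$$
Moreover $\varrho+\delta\le5N2^{-N}\le C2^{-m}N/K^2$. Summing the terms of $A_z(p')$ with $i>m$, we obtain
$$\Big|s'-\sum_{i\le m}d_i\,2^{-i}B_{\tau_i}(p')\Big|\le C\,2^{-m}\,\frac{e^{j/2}}N .$$

Since $p_j$ determines $p_1,\dots,p_{j-1}$, the sum on the left takes at most $2^m$ values once $p'$ and $p_j$ are given. So $z'$ lies in a Borel set $E_j$, independent of $z$, whose vertical sections have length at most $Ce^{j/2}/N$.

**Choice of $R$.** If $|s'-A_z(p')|\le\delta$, then $|z-z'|\le\delta+C|p-p'|$. We may thus take
$$R=\delta+C\sum_{j\geq1}2^{-j}\mathbf 1_{E_j}.$$
Since $e^{1/2}<2$, we have $\int R\le C/N$. ∎

We now prove Proposition 5.1.

*Proof.* **The menu.** Let $\delta=\sqrt\varepsilon$. For $d\geq3$ we take $A_z$ and $R$ from Lemma 5.2. For $d=2$ there is no variable $p$, and we put $A_z=s$.

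We start from the contracts of Proposition 3.1 at $\lambda=0$. Those with $r<r^*$ have rank one and give a positive utility to nobody. Those with $r\ge r^*$ are riskless, and we add to them the noise $S=gg^T$, where $g$ is defined by the linear form
$$g\cdot\theta'=\frac{C_1}\delta\,(\theta'_1+\dots+\theta'_d)\,\big(s'-A_z(p')\big).$$
Here $C_1$ is a large constant. Note that $g\cdot\theta=0$ and $|g|\le C/\delta$.

We offer the closure of this family, which is a compact set of contracts of rank at most one. Each agent makes an optimal choice by a Borel rule, and she keeps the contract designed for her whenever it is optimal.

**Proof of the upper bounds.** Suppose that $\theta'$ gets a utility $u>w_0(\theta')$ from the contract designed for $\theta$. Then $r\ge r^*(z)$. By (4.2) and $\omega\cdot\omega'\le1$,
$$0<u\le W(r',z)-\tfrac14(r'-r)^2-\tfrac12(g\cdot\theta')^2 .$$
In particular $r'\ge r_0$ and $(g\cdot\theta')^2\le 2W(r',z)$. For $C_1$ large, this gives $|s'-A_z(p')|\le\delta$. Since $W(r',z)\le w_0(\theta')+C|z-z'|$, we also get
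$$u-w_0(\theta')+\tfrac14(r'-r)^2+\tfrac12(g\cdot\theta')^2\le C|z-z'|. \tag{5.1}$$

For $d\ge3$, the lemma gives $|z-z'|\le R(z')$. For $d=2$, (5.1) gives $|z-z'|^2/\delta^2\le C|z-z'|$, so the same holds with $R=C\delta^2$. As $\eta$ is Lipschitz, we conclude in both cases that
$$u-w_0(\theta')+|x-\eta(\theta')\omega'|^2+\theta'\cdot S\theta'\le CR(z').$$
This bound passes to the closure of the menu.

An agent who keeps her own contract contributes only the trace term to the first integral in (4.1). Moreover $w_0=0$ on the support of $\nu_{\omega'}$. Hence $\ell(z')\le CR(z')+C\varepsilon^2/\delta^2$. Integrating proves statement 2 and the upper bound of statement 1. The lower bound of statement 1 follows from Proposition 4.1.

**Rents along hyperplanes.** We turn to statement 3. By Proposition 2.1, it suffices to consider a bounded mechanism with $S=gg^T$.

Let $z_0\in D$ be the direction of $a$. By continuity and (H), there is a ball $U\subset D$ centred at $z_0$ such that $k\ge c$ on all the corresponding rays. On these rays $\nu_\omega$ is the Dirac mass at $r_-$. We may also assume that $f_\omega$, $r_+-r_-$ and the density of $\mu$ are bounded below there. Fix $\beta>0$ small compared with the radius of $U$, and then $\gamma>0$ small compared with $\beta$.

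Call $z\in B(z_0,\gamma)$ *good* if $\ell(z)\le\gamma^3$. We may assume that good points fill half of this ball, since otherwise $L$ is bounded below by a positive constant. By (4.1), each good ray contains a type $\theta$ with $r<r_-+\gamma$ whose contract satisfies
$$|x-\eta\omega|+|g\cdot\theta|+\varepsilon|g|\le C\gamma .$$
The linear form associated with $g-(g\cdot\omega)\omega$ vanishes on a hyperplane containing $\theta$. In the chart, this is an affine hyperplane $P_z$ through $z$.

Let $z'\in U$ be within distance $\varepsilon$ of $P_z$, and let $\theta'=r_-(\omega')\omega'$. Then $|g\cdot\theta'|\le C\gamma$. By (IR), the price paid by $\theta$ is at most $\theta\cdot x$. Since $|\theta-a|\le C\gamma$,
$$\ell(z')\ge w(\theta')\ge x\cdot(\theta'-\theta)-\tfrac12(g\cdot\theta')^2\ge\eta(a)\frac a{|a|}\cdot(\theta'-a)-C\gamma\ge c|z'-z_0|-C\gamma .$$
The last step uses $\theta'-a\in\mathbb R^d_+$ and $a_i>0$. Therefore $\ell\ge c\beta/2$ at every point of $U\setminus B(z_0,\beta)$ which is within $\varepsilon$ of some $P_z$ with $z$ good.

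**The measure of the imitators.** It remains to bound the measure of this set from below. We follow Córdoba's $L^2$ argument [5]; see [4] for a version with spheres. Constants may now depend on $\beta$ and $\gamma$.

Good points meet at least $c\varepsilon^{-n}$ cubes of a grid of mesh $\varepsilon$, and we pick one good point in each such cube. After permuting coordinates, at least a fraction $1/n$ of their hyperplanes are graphs $s=A(p)$ with $|\nabla A|\le\sqrt n$. Some vertical column of the grid contains at least $c/\varepsilon$ of the corresponding points. Keeping one out of every $C$ of them, in increasing order, we obtain affine functions $A_1,\dots,A_J$ and a point $\bar p$ such that
$$c/\varepsilon\le J\le C/\varepsilon,\qquad|A_i(\bar p)-A_j(\bar p)|\ge4|i-j|\varepsilon .$$

Let $Q\subset\mathbb R^{n-1}$ be a ball of radius $\beta$ whose centre is at distance $2\beta$ from the projection of $z_0$. The slabs
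$$T_i=\{(p,s):p\in Q,\ |s-A_i(p)|\le\varepsilon\}$$
lie in $U\setminus B(z_0,\beta)$, and each has measure $2\varepsilon|Q|$.

If $T_i$ meets $T_j$ with $i\neq j$, then $|A_i-A_j|\le2\varepsilon$ somewhere in $Q$, and so $|\nabla(A_i-A_j)|\ge c|i-j|\varepsilon$. The set $\{|A_i-A_j|\le2\varepsilon\}$ is then a strip of width at most $C/|i-j|$. Hence $|T_i\cap T_j|\le C\varepsilon/|i-j|$. By the Cauchy–Schwarz inequality,
$$\Big|\bigcup_iT_i\Big|\ge\frac{\big(\sum_i|T_i|\big)^2}{\sum_{i,j}|T_i\cap T_j|}\ge\frac{c\,(J\varepsilon)^2}{J\varepsilon\log J}\ge\frac c{\log(1/\varepsilon)} .$$
Since $\ell\ge c$ on this union, $L\ge c/\log(1/\varepsilon)$. ∎

## 6. Summary and conclusions

We have revisited the model of Lachapelle & Santambrogio, letting the seller choose how the noise of a good is oriented. In several dimensions, risk then does more than a scalar undesirable quality can. Costless noise reveals the direction of the type, and on polytopes it is profitable however types and aversions are correlated. The scalar model of [10] describes what remains to be done on each ray, and Armstrong's relaxation becomes an exact value under its independence assumption.

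With a common aversion and the hazard condition, the value at $\lambda=0$ is explicit. Under (A), we also found the price of separating the rays. It is $\Gamma\sqrt{\lambda/\rho}$ to leading order with general covariances. With one source of noise and $d\geq3$, it is of order $1/\log(\rho/\lambda)$ in the worst case. Only the ratio $\lambda/\rho$ matters, so these results also cover a seller who pays the expected cost $\mathbb E\frac12|X|^2$ and faces very risk averse agents.

The analysis uses mean-variance preferences and deterministic prices, and it places no sign constraint on the realized qualities. We have not treated lotteries confined to $\mathbb R^d_+$, nor determined the rates for intermediate ranks of $\Sigma$.
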